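# Robust Composition of Autoregressive Models with Subpolynomial Loss in Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding logits composes autoregressive experts correctly when they factorize exactly over disjoint sets of positions. Trained models factorize only approximately, and an exponentially small error can make logit composition fail completely. We show that composition is still possible. Suppose that $k$ experts and a background model are within $\varepsilon$ of factorizing over an unknown partition of $\ell$ positions, with dependence in the background measured by mutual information. For every fixed $\gamma>0$, we give a polynomial-time algorithm that uses only next-token probabilities and samples the projective composition with error $\widetilde O(k^{3/2}\ell^{\gamma}\varepsilon)$. The dependence inside each block is arbitrary, and each expert needs to be accurate only on its own distribution. Error of order $\varepsilon$ is unavoidable, so the optimal exponent of the length is zero. The main step approximates minimum mutual-information cuts using only left-to-right access to a distribution.

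## 1 Introduction

A collection of specialized language models would be far more useful if their skills could be combined without further training. The standard rule takes a background model $p_b$ and experts $p_1,\dots,p_k$, and samples from

$$
\hat p(y_t\mid y_{<t})\ \propto\ p_b(y_t\mid y_{<t})\prod_{i=1}^k\frac{p_i(y_t\mid y_{<t})}{p_b(y_t\mid y_{<t})}. \tag{1}
$$

Kumar, Bucarelli and Natale [10], building on Bradley et al. [3], proved that this rule is correct under *factorized conditionals*. This condition says that the background splits into independent blocks of positions and that each expert changes only its own block. The output then agrees with every expert on that expert's block, at any length and without knowledge of the blocks.

They list the possible failure of exact factorization as a limitation. The difficulty is serious, because a useful composition produces text that is unlikely under every component. Rule (1) therefore evaluates each expert on prefixes where training gives no guarantee. Soiffer et al. [18] observe the same difficulty for diffusion models, and conjecture that in some settings no efficient inference-time method overcomes it.

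We ask whether approximately factorized models can be composed efficiently, and how the error must grow with the length.

### Example: accurate experts whose logits cannot be added

Consider strings of $2m+1$ bits, and put $\delta=2^{-m}$.

- The background writes $2m$ fair bits, then a last bit that is $1$ with probability $\delta$.
- The first expert sets each of the first $m$ bits to $1$ with probability $1-\delta/m$. The second does the same on the next $m$ bits.
- Both experts otherwise follow the background, with one exception. After $2m$ ones, they output $1$ with probability $1-\delta$.

Each expert meets its exception with probability at most $\delta$. Under (1), the exceptional prefix has probability at least $1-2\delta$, and the last bit then has odds $((1-\delta)/\delta)^3$. Thus all three models almost always end in $0$, while their composition almost always ends in $1$. Normalizing over whole sequences does not help: $p_1p_2/p_b$ gives weight $\Theta(1/\delta)$ to the all-ones string and $O(\delta)$ to all other strings together.

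If the blocks were known, each model could write its own string and we could splice the results. The problem is to find suitable blocks when they are interleaved and have arbitrary internal dependence.

**Our Contributions**

- We give a polynomial-time composition algorithm whose error is nearly linear in the factorization error and grows more slowly than any prescribed power of the length (Theorem 1).
- We construct an approximate separation oracle for the mutual-information cuts of an arbitrary autoregressive model (Theorem 2).
- We deduce that length generalization survives composition when the factorization error is $\ell^{-c}$, for any $c>0$ (Corollary 1).

**Paper organization.** Section 2 discusses earlier work. Section 3 states the results and sketches their proofs, and Section 4 concludes. Appendix A fixes notation, and Appendix B gives complete proofs.

## 2 Related Work

**Model merging and logit composition.** Models have been combined through their weights [6, 14] and through their logits [11]. The exact guarantee closest to ours is Theorem 1 of [10]. Bradley et al. [3] also prove a partial relaxation for the sequence-level product. It keeps the expert blocks exactly independent under the background, requires each expert to match the background exactly outside its block, and bounds a divergence uniformly over all values of the other coordinates. Our assumptions are averages under each model's own distribution, and they include the example above.

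**Finding independent blocks.** Mutual information across a cut is submodular, so it can be minimized given an entropy oracle [13]. Ryabko [16] studies exact independence clustering. Next-token queries do not supply the marginal entropies that submodular minimization needs. Bogdanov and Wang [1] learn approximate additive decompositions of a function within a factor $O(kn^2)$, with better guarantees in the 2-norm. They assume a product measure, under which coordinates can be resampled freely. In our setting, resampling can leave the region where the model is accurate.

The quantum hidden cut problem has an efficient algorithm for exact cuts [2] and heuristics for approximate ones [17]. Price et al. [15] estimate distances between autoregressive models from prefix queries. We know of no earlier subpolynomial approximation for cuts in this access model.

**Techniques.** Lemma 1 is a form of the known Hellinger chain rule [4, 7, 8], proved here for completeness. The products $c_T$ and $o_T$ below are causally conditioned probabilities [9]. We measure cuts by a classical version of the swap test [5], and round fractional solutions by level sets, following Lovász [12]. The new ingredients are Lemmas 3–5.

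## 3 Theory: Composing Approximately Factorized Models

We fix a prompt and omit it from the notation. A query gives a model's next-token distribution at a prefix of our choice. All probabilities are positive, as they are for softmax outputs, and real arithmetic has unit cost.

We encode tokens in binary, so a generation has $n=\ell\lceil\log_2|\mathcal X|\rceil\ge2$ bits, where $\mathcal X$ is the vocabulary. If $|\mathcal X|$ is not a power of two, we first split one token into equally likely copies. This changes none of the divergences below. We write $q|_S$ for a marginal, $h(p,q)=\|\sqrt p-\sqrt q\|_2$ for Hellinger distance, and $I_q(S)$ for the mutual information between $y_S$ and $y_{S^c}$ under $q$.

### 3.1 Composing under approximately factorized conditionals

**Definition 1 (Approximately factorized conditionals).** The models $(p_b,p_1,\dots,p_k)$ are *$\varepsilon$-factorized* over a partition $M_b,M_1,\dots,M_k$ of the positions if, for every $i\in[k]$,

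$$
I_{p_b}(M_i)\le\varepsilon^2,
\qquad
h\big(p_i,\ p_i|_{M_i}\otimes p_b|_{M_i^c}\big)\le\varepsilon .
$$

Their *projective composition* is $p^\star=p_b|_{M_b}\otimes\bigotimes_i p_i|_{M_i}$.

At $\varepsilon=0$ this is Definition 1 of [10]. The second condition is what log-loss training provides. If $p_i$ has excess sequence log loss at most $\varepsilon^2/4$ on a law of the form $\mu_i\otimes p_b|_{M_i^c}$, it follows from $h^2\le\mathrm{KL}$ and the triangle inequality.

**Theorem 1 (Robust composition).** *For every $\gamma>0$ there are a constant $C$ and a randomized algorithm with the following property. Given $0<\varepsilon\le1/3$ and query access to models that are $\varepsilon$-factorized over an unknown partition, it runs in time $(nk/\varepsilon)^C$ and returns a partition $S_b,S_1,\dots,S_k$ of $[n]$ such that*

$$
\mathbb E\,h\Big(p_b|_{S_b}\otimes\bigotimes_i p_i|_{S_i},\ p^\star\Big)
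\le C\,k^{3/2}n^{\gamma}\,\varepsilon\log^C(1/\varepsilon).
$$

To sample, each model generates its own string, and the output takes the bits in $S_i$ from model $i$. The same bound then holds in total variation. The returned partition need not be the hidden one, which may not be identifiable.

The linear dependence on $\varepsilon$ is necessary. If $k=1$ and $h(p_1,p_b)=\varepsilon$, then both $M_1=\emptyset$ and $M_1=[n]$ satisfy Definition 1, and their compositions are $\varepsilon$ apart.

*Proof sketch.* For each expert we maintain a fractional mask $x\in[0,1]^n$. If the background is far from factorizing across the level sets of $x$, Theorem 2 gives a convex function that is larger at $x$ than at the true mask. If a level set assigns positions to the wrong expert, Lemma 4 gives such a function. In both cases a subgradient step moves $x$ closer to the true mask. When neither case applies, a random level set is a good mask. See Appendix B.6. ∎

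### 3.2 Certifying dependence from next-token queries

Draw two independent strings from $q$ and exchange their bits on $S$. Let $\operatorname{cut}_q(S)$ be the squared Hellinger distance between the laws of the pair before and after the exchange. Up to constants, this is the squared distance from $q$ to a product across $S$.

A *graph* is a family of nonnegative weights $G_{su}$ on pairs of positions. For $x\in[0,1]^n$, put

$$
G(x)=\sum_{s,u}G_{su}|x_s-x_u|,
\qquad
S_\theta=\{t:x_t>\theta\}.
$$

**Theorem 2 (Separation).** *For every $\gamma>0$ there are a constant $C$ and a randomized algorithm with the following property. Given query access to a model $q$ on $n$ bits, a point $x\in[0,1]^n$ and $0<\eta\le1/3$, it runs in time $(n/\eta)^C$ and returns a graph $G$ of total weight at most $n^2$. With probability at least $1-\eta$,*

$$
G(\mathbf 1_A)\le I_q(A)+\eta\quad\text{for every }A\subseteq[n],
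\qquad
G(x)\ge\frac1\Gamma\int_0^1\operatorname{cut}_q(S_\theta)\,d\theta-\eta,
$$

*where $\Gamma=Cn^\gamma\log^C(1/\eta)$.*

*Proof sketch.* To explain why a set $T$ depends on its complement, we generate two strings that agree on $T$. We stop at a rate determined by the disagreement between their predictions, and record which prediction was larger. Revealing the other positions one at a time gives a martingale for this sign. Its squared increments are edge weights, and little of their weight crosses any nearly independent cut (Lemma 4).

These edges may have length only $1/n$ in $x$. We must therefore add graphs from many level sets without charging the model's error once for each. To do so, we restrict the model to small windows by averaging square roots of probabilities. The errors of these restrictions sum to at most a constant times the original error (Lemma 3).

Finally, we let each window shrink as generation proceeds. Either the model can be restricted to the window, or it has an edge that is long relative to the window (Lemma 5). The recursions on windows and on time intervals have constant depth, and their branching factors are small powers of $n$. See Appendices B.1–B.5. ∎

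### 3.3 Length generalization

**Corollary 1.** *Fix $k$, the vocabulary and $c>0$. Suppose that at length $\ell$ the models are $\ell^{-c}$-factorized, and that expert $i$ satisfies a requirement on $y_{M_i}$ with probability at least $1-\delta_i$. In time polynomial in $\ell$, one can generate a string that satisfies all $k$ requirements with probability at least $1-\sum_i\delta_i-O(\ell^{-c/2})$.*

*Proof.* Apply a union bound under $p^\star$, then Theorem 1 with $\gamma=c/4$. ∎

For comparison, errors of size $\varepsilon/\sqrt\ell$ in each conditional give sequence-level Hellinger error of order $\varepsilon$. A token-by-token coupling pays their sum, $\varepsilon\sqrt\ell$, and so gives nothing when $c\le1/2$.

## 4 Conclusion

Projective composition is possible without exact factorization, known masks, or accuracy of the experts on composed text. Logit addition can fail in this setting, but next-token probabilities contain enough information to find a good composition in polynomial time, with an arbitrarily small polynomial loss in length.

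**Limitations.** The degree of the running time grows as $\gamma$ decreases, and the algorithm is not practical as stated. The masks may depend on the prompt but not on the generated text. We have not optimized the dependence on $k$. The background must have small mutual information across its blocks, which is stronger than Hellinger closeness to a product. We leave open whether Hellinger closeness suffices, and whether $n^\gamma$ can be replaced by a constant.

## References

1. A. Bogdanov and B. Wang. Learning and testing variable partitions. ITCS, 2020. arXiv:2003.12990.
2. A. Bouland, T. Giurgica-Tiron and J. Wright. The state hidden subgroup problem and an efficient algorithm for locating unentanglement. STOC, 2025.
3. A. Bradley, P. Nakkiran, D. Berthelot, J. Thornton and J. M. Susskind. Mechanisms of projective composition of diffusion models. ICML, 2025. arXiv:2502.04549.
4. D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
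5. A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. Journal of the ACM, 2013.
6. G. Ilharco et al. Editing models with task arithmetic. ICLR, 2023.
7. J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.
8. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
9. G. Kramer. *Directed Information for Channels with Feedback*. PhD thesis, ETH Zürich, 1998.
10. A. Kumar, M. S. Bucarelli and E. Natale. Compositional generalization in autoregressive models via logit composition. arXiv:2605.28304, 2026.
11. A. Liu et al. DExperts: decoding-time controlled text generation with experts and anti-experts. ACL, 2021.
12. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
13. M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. UAI, 2004.
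14. G. Ortiz-Jimenez, A. Favero and P. Frossard. Task arithmetic in the tangent space: improved editing of pre-trained models. NeurIPS, 2023.
15. E. Price, K. Tian, Z. Xun and Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.
16. D. Ryabko. Independence clustering (without a matrix). arXiv:1703.06700, 2017.
17. P. Simidzija, E. Koskin, E. Y. Zhu, M. Dascal and M. Schuld. Solving approximate hidden subgroup problems: quantum heuristics to detect weak entanglement. arXiv:2603.15733, 2026.
18. D. Soiffer, C. Squires, Y. Guan, J. Hartford and P. Ravikumar. Catastrophic compositional generation: why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.

## Appendix A: Notation

A *model* on an ordered set $V$ of at most $n$ positions is a positive distribution on $\{0,1\}^V$. Its *kernel* at $t$ is $q(\cdot\mid y_{<t})$. Sets of positions are always intersected with $V$. The symbols $\lesssim$ and $\asymp$ hide absolute constants until Appendix B.4. From there on, the constants may depend on $\gamma$.

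The distance $h$ is a metric, bounds total variation, and does not increase under marginalization. Its square is subadditive over products and is at most $\min(2,\mathrm{KL})$.

We have

$$
\operatorname{cut}_q(S)\asymp h^2(q,q|_S\otimes q|_{S^c})
\asymp\inf\{h^2(q,p):p\text{ is a product across }S\}. \tag{2}
$$

Indeed, keeping only the first of the two strings shows that the middle term is at most the first. If $p$ is a product, then $p\otimes p$ is invariant under the exchange, so $\operatorname{cut}_q(S)\le8h^2(q,p)$.

In particular, $\operatorname{cut}_q(S)\lesssim I_q(S)$. Splitting $q$ across $S$, and then $q|_S$ across $S'$, also gives

$$
\operatorname{cut}_q(S\cap S')\lesssim\operatorname{cut}_q(S)+\operatorname{cut}_q(S'). \tag{3}
$$

The quantity $h^2(P,Q)$ is the mean of $2(\sqrt P-\sqrt Q)^2/(P+Q)\in[0,2]$ under $(P+Q)/2$. It can therefore be estimated whenever both laws can be sampled and evaluated. This applies to $\operatorname{cut}_q(S)$.

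## Appendix B: Main Theory

### B.1 The chain rule and restrictions

**Lemma 1 (Chain rule).** *Let $P,Q$ be finite sequential processes specified by their kernels, and let $e_t=h^2(P(\cdot\mid y_{<t}),Q(\cdot\mid y_{<t}))$. Then*

$$
h^2(P,Q)\asymp\mathbb E_P\min\Big(1,\sum_te_t\Big).
$$

*Proof.* Call the two sides $X$ and $Y$, and let $N$ be the number of steps. Under $P$, put $Z_t=\sqrt{Q(y_{\le t})/P(y_{\le t})}$. Then $\mathbb E[Z_t\mid y_{<t}]=Z_{t-1}(1-e_t/2)$, so

$$
X=2\,\mathbb E(1-Z_N)=\mathbb E\sum_tZ_{t-1}e_t .
$$

Data processing gives $\mathbb E(Z_\tau-1)^2\le X$ for every stopping time $\tau$. Hence $Z$ ever falls below $1/2$ with probability at most $4X$, and $Y\le6X$.

Conversely, stop at the first $\tau$ for which $Z_\tau>4$, or $e_1+\dots+e_{\tau+1}>1$, or $\tau=N$. Since $2z\le\frac89(z-1)^2$ for $z\ge4$,

$$
X\le4Y+2\,\mathbb E[Z_\tau;\tau<N]\le12Y+\tfrac89X. \qquad\blacksquare
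$$

We will repeatedly use the following consequence, the *hybrid bound*. If at each position the model $r$ uses the kernel of one of $q,r^1,\dots,r^j$, then

$$
h^2(q,r)\lesssim\sum_ih^2(q,r^i).
$$

For $T\subseteq V$, define

$$
c_T(y)=\prod_{t\in T}q(y_t\mid y_{<t}),
\qquad
o_T(y)=\prod_{t\notin T}q(y_t\mid y_{<t}).
$$

For fixed $y_T$, the function $o_T$ is a probability distribution on the remaining bits. Thus $(R_T\zeta)(y)=\zeta(y_T)\sqrt{o_T(y)}$ defines a linear isometry for the Euclidean norms. Put

$$
\phi_T=R_T^*\sqrt q=\sum_{y_{V\setminus T}}o_T\sqrt{c_T},
\qquad
\operatorname{dep}_q(T)=1-\|\phi_T\|^2,
\qquad
q^T=\frac{\phi_T^2}{\|\phi_T\|^2}.
$$

We call $q^T$ the *restriction* of $q$ to $T$. It generally differs from the marginal. If $q$ is a product across $A$, the sum defining $\phi_T$ factorizes, so $q^T$ is also a product across $A$.

For a model $\mu$ on $T$, let $q[T\leftarrow\mu]=\mu\,o_T$. This model uses the kernels of $\mu$ on $T$ and those of $q$ elsewhere. Its marginal on $T$ is $\mu$, and the map $\mu\mapsto q[T\leftarrow\mu]$ preserves $h$.

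Let a *seed* $\omega$ consist of independent uniform variables used to sample the bits outside $T$. Fixing $\omega$ gives a model $q_\omega$ on $T$ whose kernels we can compute, and $\phi_T=\mathbb E_\omega\sqrt{q_\omega}$. Therefore

$$
h^2(q,q[T\leftarrow\mu])=2-2\langle\phi_T,\sqrt\mu\rangle=\mathbb E_\omega h^2(q_\omega,\mu). \tag{4}
$$

The minimum is attained at $\mu=q^T$ and lies between $\operatorname{dep}_q(T)$ and $2\operatorname{dep}_q(T)$. Also $\operatorname{dep}_q(T)=\frac12\mathbb E\,h^2(q_\omega,q_{\omega'})$ for independent seeds, so it can be estimated. The hybrid bound gives

$$
\operatorname{cut}_q(S)\lesssim\operatorname{dep}_q(S)+\operatorname{dep}_q(S^c), \tag{5}
$$

$$
h^2(p,p[T\leftarrow\mu])\lesssim h^2(p,q)+h^2(q,q[T\leftarrow\mu]). \tag{6}
$$

In particular, $\operatorname{dep}_p(T)\lesssim h^2(p,q)+\operatorname{dep}_q(T)$.

**Lemma 2 (Computing a restriction).** *If $\operatorname{dep}_q(T)\le1/2$, one can construct query access to a model $\mu$ with $h(\mu,q^T)\le\nu$, with probability at least $1-\nu$. Each query to $\mu$ takes $\operatorname{poly}(n/\nu)$ time and queries to $q$.*

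*Proof.* Draw $M$ seeds. Let $\tilde\phi$ be the average of the $\sqrt{q_\omega}$, and let $\bar q$ be the average of the $q_\omega$. Then $\mathbb E\|\tilde\phi-\phi_T\|^2\le1/M$, so $\|\tilde\phi\|^2\ge1/4$ except with probability $O(1/M)$. The kernels of $\bar q$ are computable, and $g=\tilde\phi^2/\bar q$ lies in $(0,1]$.

It remains to approximate $r\propto\bar qg$. Its kernel is proportional to $\bar q(y_t\mid y_{<t})v(y_{\le t})$, where $v$ is the conditional mean of $g$ under $\bar q$. Estimate $v$ by $M$ completions, using randomness fixed in advance. This defines a positive model $\mu$.

The expected total variation error of a kernel is at most $M^{-1/2}/v(y_{<t})$. Since $r(y_{<t})\le4\bar q(y_{<t})v(y_{<t})$, we get $\mathbb E\,\mathrm{TV}(r,\mu)\le4n/\sqrt M$. Take $M=\operatorname{poly}(n/\nu)$ and apply Markov's inequality. ∎

### B.2 Restrictions do not duplicate error

A rare event can create the same error in many marginals. The next lemma shows that restrictions avoid this duplication.

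**Lemma 3 (Localization).** *There is an absolute constant $L_0\ge2$ with the following property. Let $L\ge L_0$, and let $T_j$ be at most $L$ disjoint sets with $\operatorname{dep}_q(T_j)\le2L^{-2}$. For any $A$, writing $e=\operatorname{cut}_q(A)$,*

$$
\sum_j\operatorname{cut}_{q^{T_j}}(A)\lesssim(1+L\sqrt e)\,e .
$$

*Proof.* The left side is at most $2L$, so we may assume that $e$ is below a small constant. Let $p=q|_A\otimes q|_{A^c}$. Join $\sqrt q$ to $\sqrt p$ by the shorter great-circle arc $\psi_\tau$. It has positive entries and length $O(\sqrt e)$.

Fix $\tau$, and form $R_j=R_{T_j}$ and $\phi_j=\phi_{T_j}$ for the model $\psi^2=\psi_\tau^2$. By (6), every $T_j$ has dependence $O(\delta)$, where $\delta=L^{-2}+e$. In particular $\|\phi_j\|\ge1/2$. Write $\hat\phi_j=\phi_j/\|\phi_j\|$.

For $i\ne j$ we have $o_{T_i}o_{T_j}=\psi^2o_{T_i\cup T_j}$. Hence

$$
\langle R_i\zeta,R_j\zeta'\rangle=\langle\psi,R_{T_i\cup T_j}(\zeta\otimes\zeta')\rangle .
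$$

By the hybrid bound, $\psi$ is within $O(\sqrt\delta)$ of $R_{T_i\cup T_j}(\hat\phi_i\otimes\hat\phi_j)$. The inner product is therefore $O(\sqrt\delta)$ in absolute value for unit vectors with $\zeta\perp\phi_i$. Let $\Pi_j$ be the orthogonal projection onto $R_j(\phi_j^\perp)$. Bounding the block Gram matrix of these subspaces gives

$$
\Big\|\sum_j\Pi_j\Big\|\le1+O(L\sqrt\delta).
$$

Put $\sigma_t=\partial_\tau\log\psi_\tau^2(y_t\mid y_{<t})$ and $\sigma_T=\sum_{t\in T}\sigma_t$. Differentiating $\phi_j=\sum o_{T_j}\sqrt{c_{T_j}}$ gives

$$
\dot\phi_j=R_j^*\big(\psi\sigma_V-\tfrac12\psi\sigma_{T_j}\big).
$$

Normalization removes the component along $\phi_j$, so

$$
\|\partial_\tau\hat\phi_j\|\le2\big\|\Pi_j\big(\psi\sigma_V-\tfrac12\psi\sigma_{T_j}\big)\big\|.
$$

The $\sigma_t$ are martingale differences under $\psi^2$. Thus $\sum_j\|\psi\sigma_{T_j}\|^2\le\|\psi\sigma_V\|^2=4\|\dot\psi\|^2$, and

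$$
\sum_j\|\partial_\tau\hat\phi_j\|^2\lesssim(1+L\sqrt\delta)\|\dot\psi\|^2 .
$$

Integrating along the arc gives $\sum_jh^2(q^{T_j},p^{T_j})\lesssim(1+L\sqrt e)e$. Each $p^{T_j}$ is a product across $A$, so (2) finishes the proof. ∎

### B.3 Attributing dependence to pairs of positions

Fix $q$, $T$ and $\lambda\ge1$, and number the positions consecutively. Generate two strings $z,z'$ from left to right. Outside $T$, draw their next bits independently from their respective kernels. At $u\in T$, put $a=q(\cdot\mid z_{<u})$, $b=q(\cdot\mid z'_{<u})$ and

$$
d=\tfrac14\big[(\sqrt{a_1}-\sqrt{a_0})-(\sqrt{b_1}-\sqrt{b_0})\big].
$$

Then $|d|\le1/2$ and $|d|\asymp h(a,b)$. Perform three steps.

1. With probability $d^2$, stop and *signal*. Record $U=u$ and $\xi=\operatorname{sign}d$.
2. Otherwise, abort with probability $1-e^{-5\lambda^2h^2(a,b)}$.
3. Otherwise, draw $v\sim(a+b)/2$ and put $r_v=\log(a_v/b_v)$. With probability $e^{-\lambda^2r_v^2}/\cosh(r_v/2)$, set $z_u=z'_u=v$ and continue. If this fails, abort.

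If there is no signal, set $U=\infty$ and $\xi=0$. The probability of continuing with bit $v$ is at most

$$
\sqrt{a_vb_v}\,\exp\big(-\lambda^2r_v^2-5\lambda^2h^2(a,b)\big). \tag{7}
$$

Let $\mathcal F_0$ reveal $U$ and, if $U<\infty$, the common bits in $T$ before $U$. When $U<\infty$, let $\mathcal F_s$ also reveal $(z_t,z'_t)$ for $t\le s$ with $t<U$. Define $m_s=\mathbb E[\xi\mid\mathcal F_s]$. The *witness* of $(q,T)$ is the graph

$$
w^q_{su}=\mathbb E\big[(m_s-m_{s-1})^2;\ U=u\big].
$$

It is supported on pairs $s<u$ with $s\notin T$ and $u\in T$.

**Lemma 4 (Witness).**

1. *The total weight satisfies $\lambda^{-2}\operatorname{dep}_q(T)\lesssim\sum w^q_{su}\le1$.*
2. *We have $w^p_{su}=0$ if $p$ is a product across a set separating $s$ from $u$. The same holds if the kernel of $p$ at $u$ ignores the bits outside $T$ at positions $s,\dots,u-1$.*
3. *For every model $p$,*
$$\sum_{(s,u):\,w^p_{su}=0}w^q_{su}\lesssim\lambda^2h^2(q,p)+e^{-\lambda}.$$
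4. *The witness can be computed to total error $\nu$, with probability at least $1-\nu$, in time $\operatorname{poly}(n/\nu)$.*

*Proof.* We use the identities

$$
(\sqrt{a_v}-\sqrt{b_v})^2=2\sqrt{a_vb_v}\,(\cosh(r_v/2)-1),
\qquad
a_v-b_v=2\sqrt{a_vb_v}\sinh(r_v/2).
$$

Since $t^2/2\le\cosh t-1$ and $|\sinh t-t|\le\cosh t-1$, they imply

$$
\sum_v\sqrt{a_vb_v}\,r_v^2\le4h^2(a,b),
\qquad
\Big|\sum_v\sqrt{a_vb_v}\,r_v\Big|\le h^2(a,b). \tag{8}
$$

*Part 1.* Exchanging the strings preserves $\mathcal F_0$ and reverses $\xi$, so $m_0=0$. The final value of the martingale is $\xi$. The total weight is therefore the probability of a signal.

By (8), the probability of aborting at a given position is $O(\lambda^2d^2)$. By (7), the probability of never stopping is at most $\|\phi_T\|^2$. Hence $\operatorname{dep}_q(T)\le\Pr(\text{stop})\lesssim\lambda^2\Pr(\text{signal})$.

*Part 2.* Suppose $p$ is a product across $A$, with $u\in A$ and $s\notin A$. On $U=u$, the probability of a transcript is a function of its bits in $A$ times a function of its other bits. The sign depends only on the bits in $A$. Revealing position $s$ therefore leaves its conditional mean unchanged. In the second case, $\xi$ is already determined by $\mathcal F_{s-1}$ on $U=u$.

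*Part 3.* Let $P,P'$ be the laws of the transcript for $q,p$. We first prove

$$
h^2(P,P')\lesssim\lambda^2h^2(q,p)+e^{-\lambda}. \tag{9}
$$

In each of the three steps, the square roots of the outcome probabilities are $O(\lambda)$-Lipschitz in $(\sqrt a,\sqrt b)$. For step 1 they are $d_+$, $d_-$ and $\sqrt{1-d^2}$. For step 2 they are $F(\sqrt5\lambda h(a,b))$, where $F(t)$ is $e^{-t^2/2}$ or $\sqrt{1-e^{-t^2}}$. Both choices satisfy $|F'(t)|\lesssim(1+t)e^{-t^2/2}$ for $t>0$. For step 3 they are

$$
\sqrt{(a_v+b_v)/2}\ F(\rho(r_v)),
\qquad
\rho(r)=\sqrt{\lambda^2r^2+\log\cosh(r/2)} .
$$

Here $\rho$ is $O(\lambda)$-Lipschitz and $\rho(r)\ge|r|$. Differentiating $r_v$ contributes a factor $O(e^{|r_v|/2})$ after multiplication by the prefactor, and the decay of $F'$ absorbs it.

Write $e_t(z)=h^2(q(\cdot\mid z_{<t}),p(\cdot\mid z_{<t}))$. Lemma 1 now gives

$$
h^2(P,P')\lesssim\mathbb E_P\min\Big(1,\ \lambda^2\sum_{t\text{ reached}}\big(e_t(z)+e_t(z')\big)\Big). \tag{10}
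$$

Let $\Lambda$ be the running sum of the $r_v$ over the accepted common bits. By (7), (8) and the inequality $e^{t-t^2}\le1+t+t^2$, both processes $e^{\pm\lambda\Lambda}\mathbf 1[\text{still running}]$ are supermartingales. Thus $|\Lambda|\le1$ throughout, except with probability $2e^{-\lambda}$.

By (7), a running pair of prefixes has probability at most $o_T(z)o_T(z')\sqrt{c_T(z)c_T(z')}$, with the products taken over those prefixes. If $|\Lambda|\le1$, this is at most $2q(z)o_T(z')$. Summing over $z'$ shows that position $t$ is reached with prefix $z_{<t}$ and $|\Lambda|\le1$ with probability at most $2q(z_{<t})$.

Now write $\min(1,\sum_te_t(z))$ as the sum of its nonnegative increments. The increment at $t$ depends only on $z_{<t}$. On the event that $|\Lambda|\le1$ throughout, the increments at reached positions therefore have expected sum at most $2\,\mathbb E_q\min(1,\sum_te_t)\lesssim h^2(q,p)$. The same holds for $z'$. Substituting in (10) proves (9).

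Next let $\bar P=(P+P')/2$ and $g=(P-P')/(P+P')$, so that $\mathbb E_{\bar P}g^2\le h^2(P,P')$. Define

$$
X_s=\mathbb E_{\bar P}[g\mid\mathcal F_s],
\qquad
Y_s=\mathbb E_{\bar P}[g\xi\mid\mathcal F_s].
$$

Let $\tau$ be the first $s\ge0$ with $|X_s|>1/2$. Since $P\le2\bar P$, Doob's inequality gives $P(\tau<\infty)\lesssim h^2(P,P')$. Before $\tau$, the current atom has positive probability under both laws, and the sign martingales $m,m'$ of $P,P'$ satisfy

$$
m_s=\frac{m'_s(1-X_s)+2Y_s}{1+X_s}.
$$

If $s<\tau$ and $w^p_{sU}=0$, then $m'_s=m'_{s-1}$. Consequently

$$
|m_s-m_{s-1}|\lesssim|X_s-X_{s-1}|+|Y_s-Y_{s-1}|.
$$

By orthogonality of martingale increments, these terms contribute $O(h^2(P,P'))$. The squared increments of $m$ at times $s\ge\tau$ have conditional expected sum at most $5$ given $\mathcal F_\tau$, so they also contribute $O(h^2(P,P'))$. Part 3 follows from (9).

*Part 4.* Given an atom of $\mathcal F_s$ with $U=u$, hold its revealed bits fixed and generate the remaining bits before $u$ from their kernels. Give this completion the weight $Z$ equal to the product of its continuation probabilities in $T$ and its signal probability at $u$. Then $m_s=\mathbb E[Z\xi]/\mathbb EZ$.

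The empirical ratio $\hat m_s\in[-1,1]$ from $M$ completions, with $0/0=0$, satisfies

$$
\mathbb EZ\cdot\mathbb E|\hat m_s-m_s|\le2\sqrt{\mathbb EZ^2/M}.
$$

By (7), $Z^2\le c_T(z)c_T(z')$. Sum over atoms, applying Jensen's inequality to the revealed bits outside $T$. With all products taken before $u$, this gives

$$
\mathbb E\big[|\hat m_s-m_s|;U=u\big]
\le\frac2{\sqrt M}\sum_{z_T}\sum_{z_{T^c}}o_T(z)c_T(z)=\frac2{\sqrt M}.
$$

Average the estimated squared increments over $M$ transcripts, take $M=\operatorname{poly}(n/\nu)$, and apply Markov's inequality. We keep only pairs $s<u$ with $s\notin T$ and $u\in T$, and rescale if necessary so that the total weight is at most $1$. ∎

### B.4 One time interval

Fix an integer $H$ depending only on $\gamma$, and put

$$
D=H^2,\qquad B=\lceil n^{1/H}\rceil,\qquad L=\max\{L_0,\lceil n^{1/D}\rceil\},
$$

$$
\nu=(\eta/n)^\kappa,\qquad\lambda=\log(1/\nu),\qquad K=L^2\lambda^{5D+1}.
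$$

The constant $\kappa$ is chosen last, and the implied constants in this subsection do not depend on it. We may therefore assume that $\lambda$ exceeds any required constant and that $\nu$ is much smaller than $\eta/(nK)$. We write $\mathrm{negl}$ for a quantity bounded by $\nu(n\lambda)^{O(1)}$.

Every estimate, restriction and witness is computed with error and failure probability at most $\nu$. The next lemma holds on the event that none of these computations fails.

Let $q$ be a model on $V$, divided into $B$ consecutive, possibly empty, *stages*. Let $f_i(S)$ be the expected value of $\operatorname{cut}(S)$ for the conditional law of stage $i$ given the earlier stages. Put $f=\sum_if_i$. These quantities can be estimated by sampling.

**Lemma 5.** *Let $\Delta\in[\eta,1]$ and $\alpha=\Delta/K$. Suppose we are given a union $\Theta$ of intervals between consecutive values in $\{0,1\}\cup\{x_t\}$, such that*

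$$
\operatorname{cut}_q(S_\theta)\ge\Delta,\qquad f(S_\theta)\le\alpha\qquad(\theta\in\Theta).
$$

*In polynomial time one can construct a graph $G$ of total weight $O(n)$ with*

$$
G(x)\gtrsim\alpha|\Theta|/B,
\qquad
G(\mathbf 1_A)\lesssim L^4\lambda^2I_q(A)+\mathrm{negl}\quad\text{for all }A.
$$

*Proof.* Assume $|\Theta|>0$, and replace $x_t$ by $|\Theta\cap[0,x_t]|/|\Theta|$. The old distances are at least $|\Theta|$ times the new ones. Every new level set with $\theta\in[0,1)$ is an old level set from $\Theta$. We may therefore assume $\Theta=[0,1)$.

**Construction.** A *staircase* in an interval of length $\rho$ is a sequence $\theta_1,\dots,\theta_B$ in that interval which rises or falls in steps of $\rho/(2B)$. Averaging over a range of translations of length $\rho/2$ shows that, in either direction, some staircase has $\sum_if_i(S_{\theta_i})\le2\alpha$. There are polynomially many distinct cases, so our estimates let us choose one with sum $O(\alpha)$. All staircases below are chosen this way.

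We build a tree whose nodes carry an interval, a set $W\subseteq V$ and a model $\mu$ on $W$. The root carries $([0,1],V,q)$. Put $\delta_d=\alpha\lambda^{5d}$, so that

$$
\delta_d\le\delta_D=\frac{\Delta}{L^2\lambda}\qquad(d\le D).
$$

At a node of depth $d<D$, divide the interval into $L$ equal *cells*, said to have depth $d+1$. Divide each cell into five equal strips. Choose rising staircases $\theta^1,\theta^4$ in strips 1 and 4, and falling staircases $\theta^2,\theta^5$ in strips 2 and 5. Writing $i(t)$ for the stage of $t$, define

$$
T=\{t\in W:\theta^1_{i(t)}<x_t\le\theta^5_{i(t)}\},
$$

$$
T^-=\{t\in W:x_t\le\theta^2_{i(t)}\},
\qquad
T^+=\{t\in W:x_t>\theta^4_{i(t)}\}.
$$

These three sets cover $W$. The sets $T$ belonging to different cells are disjoint.

Add the witnesses of $(\mu,T)$, $(\mu,T^-)$ and $(\mu,T^+)$ to $G$. The cell *passes* if all three estimated values of $\operatorname{dep}_\mu$ are at most $\delta_{d+1}$. In that case, create a child carrying the third strip, the set $T$, and the approximation $\mu'$ to $\mu^T$ from Lemma 2.

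There are $O(L^D)=O(n)$ cells, which bounds the total weight. A query at any node costs $(n/\nu)^{O(D)}$, so the running time is polynomial.

Every node of depth $d$ satisfies

$$
h^2(q,q[W\leftarrow\mu])\lesssim\delta_d. \tag{11}
$$

This is trivial at the root. For a child, (4) gives $h^2(\mu,\mu[T\leftarrow\mu'])\lesssim\delta_{d+1}$. By induction and isometry, $q[W\leftarrow\mu[T\leftarrow\mu']]$ is within squared distance $O(\delta_{d+1})$ of $q$. It uses the kernels of $\mu'$ on $T$, so the hybrid bound gives (11) for the child. The depth is constant, so the constants remain bounded.

**Many cells fail.** Consider a node of depth $D$, and let $\theta$ be the midpoint of its interval. Each step on the path to this node satisfies

$$
\operatorname{cut}_\mu(S_\theta)\lesssim\operatorname{cut}_{\mu'}(S_\theta)+\delta_D .
$$

To see this, use on $T$ the kernels of the product of the marginals of $\mu'$ across $S_\theta$. On $T^\pm\setminus T$, use the kernels of $\mu^{T^\pm}$. Since $T^+\subseteq S_\theta$ and $T^-\cap S_\theta=\emptyset$, the resulting model is a product across $S_\theta$. The hybrid bound gives the inequality.

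The cut at the root is at least $\Delta$, whereas $\delta_D\le\Delta/\lambda$. The cut at the final node is therefore positive, so its set contains at least two positions. The sets at depth $D$ are disjoint, so there are at most $n/2\le L^D/2$ nodes at that depth. It follows that

$$
\sum_{\text{failing cells}}L^{-\text{depth}}\ge\tfrac12. \tag{12}
$$

**A failing cell gives long edges.** Consider a failing cell of depth $d+1$. One of its three sets has dependence at least $\delta_{d+1}/2$. Write that set as $X\cap W$, where $X\subseteq V$ is defined by the same staircase inequalities. By Lemma 4, its witness has total weight $\gtrsim\lambda^3\delta_d$.

Say that a model *respects* $X$ if its kernels in $X$ ignore the bits of their own stage outside $X$. By (3) and the choice of staircases, $f(X)\lesssim\alpha$. Replace each stage's conditional law by the product of its marginals across $X$. Lemma 1, with stages as steps, shows that the resulting model $p$ has $h^2(q,p)\lesssim\alpha$. It respects $X$.

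By (6), (11) and (4), some seed for the bits outside $W$ gives $h^2(p_\omega,\mu)\lesssim\delta_d$. The model $p_\omega$ respects $X\cap W$. Indeed, within a stage, each bit of $X\setminus W$ is inductively determined by the seed, the earlier stages, and the earlier bits of $X\cap W$.

Parts 2 and 3 of Lemma 4 now bound the weight of edges within a single stage by $O(\lambda^2\delta_d)$. For large $\lambda$, weight at least $\alpha$ remains on edges $(s,u)$ with $s$ in an earlier stage than $u$.

The range of $x$ defining $X$ shrinks at every stage. Since $s\notin X$ and $u\in X$, each such edge has

$$
|x_s-x_u|\ge\frac{(5L)^{-(d+1)}}{2B}.
$$

Summing with (12) gives $G(x)\gtrsim\alpha/B$.

**Cuts with small mutual information have small weight.** Fix $A$. By parts 2 and 3 of Lemma 4, each witness at a node puts weight $O(\lambda^2\operatorname{cut}_\mu(A)+\nu)$ across $A$. There are at most $3L$ witnesses per node. It remains to prove

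$$
\sum_{\text{nodes}}\operatorname{cut}_\mu(A)\lesssim L^3I_q(A)+\mathrm{negl}. \tag{13}
$$

Under $q$, define $\beta_t=I(y_t;y_{A^c}\mid y_{<t})$ for $t\in A$, and $\beta_t=I(y_t;y_A\mid y_{<t})$ for $t\notin A$. For $t\in A$ we have $\beta_t\le I(y_t;y_{A^c}\mid y_{A,<t})$, and symmetrically for $t\notin A$. The chain rule gives $\sum_t\beta_t\le2I_q(A)$.

Write $\beta(W)=\sum_{t\in W}\beta_t$. We claim that every node satisfies

$$
\operatorname{cut}_\mu(A)\lesssim\beta(W)+\delta_D. \tag{14}
$$

Generate $q$ by drawing $y_{A^c}$ first, and then $y_A$ from left to right. In this order, replace the kernels at $W\cap A$ by those of $\mu$, and call the result $r$. Compare each replaced kernel with $q(\cdot\mid y_{<t})$, and then compare that with the kernel of $\mu$. The first comparison has expected squared error at most $\beta_t$. The second comparisons are controlled by (11) and Lemma 1. A further application of Lemma 1 gives

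$$
h^2(q,r)\lesssim\beta(W)+\delta_D .
$$

Summing out $A\setminus W$ and then $A^c\setminus W$ shows that $r|_W=\mu[W\setminus A\leftarrow q|_{W\setminus A}]$. Also $h^2(q|_W,\mu)\lesssim\delta_D$ by (11). Thus (4) gives $\operatorname{dep}_\mu(W\setminus A)\lesssim\beta(W)+\delta_D$. The same argument applies to $W\cap A$, and (5) proves (14).

Call a node *heavy* if $\beta(W)>L^{-2}$. There are at most $2L^2I_q(A)$ heavy nodes at each depth. Their children have total cut $O(L^3I_q(A))$. At any other node, (14) gives $\operatorname{cut}_\mu(A)\lesssim L^{-2}$. Lemma 3 then bounds the total cut of its children by $O(\operatorname{cut}_\mu(A))+\mathrm{negl}$.

If $\Sigma_d$ denotes the total cut at depth $d$, we have shown

$$
\Sigma_0\lesssim I_q(A),
\qquad
\Sigma_{d+1}\lesssim\Sigma_d+L^3I_q(A)+\mathrm{negl}.
$$

Since $D$ is constant, (13) follows. ∎

### B.5 Proof of Theorem 2

Divide $[n]$ into a $B$-ary tree of intervals of depth $H$, whose leaves contain at most one position. This tree has $O(n)$ nodes. Draw $y\sim q$. For each interval $J$, let $q_J$ be the law of its bits given the preceding bits of $y$, and use its children as stages. Put

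$$
c_J(\theta)=\operatorname{cut}_{q_J}(S_\theta),
\qquad
f_J(\theta)=\sum_{J'\text{ child of }J}\mathbb E[c_{J'}(\theta)\mid y_{<J}].
$$

For every internal $J$ and every power of two $\Delta\in[\eta,1]$, use estimates to select a set of thresholds $\Theta_{J,\Delta}$ satisfying

$$
\{c_J\ge2\Delta,\ f_J\le\Delta/(2K)\}\subseteq\Theta_{J,\Delta}\subseteq\{c_J\ge\Delta,\ f_J\le\Delta/K\}.
$$

Apply Lemma 5 to each pair $(J,\Delta)$, and let $G_0$ be the sum of the graphs. Its total weight is $O(n^2\lambda)$. The run makes $(n\lambda)^{O(1)}$ computations that can fail, so failures change the expectations below only by $\mathrm{negl}$.

For the upper bound, let $p=q|_A\otimes q|_{A^c}$. Each conditional law $p_J$ is a product across $A$, so $I_{q_J}(A)\le\mathrm{KL}(q_J\|p_J)$. On each level of the tree, these divergences have expected sum $I_q(A)$. There are $O(\lambda)$ values of $\Delta$. Hence

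$$
\mathbb E\,G_0(\mathbf 1_A)\lesssim L^4\lambda^3I_q(A)+\mathrm{negl}.
$$

For the lower bound, when $c_J(\theta)\ge4\eta$, choose $\Delta$ with $2\Delta\le c_J(\theta)<4\Delta$. Either $\theta\in\Theta_{J,\Delta}$ or $f_J(\theta)>\Delta/(2K)$. In all cases,

$$
c_J(\theta)\le4\eta+8Kf_J(\theta)+4\sum_\Delta\Delta\,\mathbf 1[\theta\in\Theta_{J,\Delta}].
$$

Take expectations, integrate, and iterate down the tree. The cuts at the leaves vanish, so Lemma 5 gives

$$
\int_0^1\operatorname{cut}_q(S_\theta)\,d\theta
\lesssim K^H\big(n\eta+KB\,\mathbb E\,G_0(x)+\mathrm{negl}\big).
$$

Divide $G_0$ by a sufficiently large constant times $L^4\lambda^3$. Its total weight is then at most $n^2$. For large $\kappa$, both inequalities of the theorem hold in expectation, with additive error $O(n\eta)$ and loss

$$
O(K^{H+1}BL^4\lambda^3)\le n^{9/H}\lambda^{O(H^3)}.
$$

Choose $H>18/\gamma$, and replace $\eta$ by a small constant times $\eta/n$. Finally, average polynomially many independent runs. With probability at least $1-\eta$, the average is within $\eta/2$ of its expectation in entrywise $\ell_1$ norm. This gives the bounds simultaneously for all $A$. ∎

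### B.6 Proof of Theorem 1

We may assume $k\le1/\varepsilon$, since otherwise the bound is trivial. Put $\eta=(\varepsilon/n)^{10}$ and $\lambda=\log(1/\eta)$, and take $\Gamma\ge1$ from Theorem 2. Witnesses in this subsection have error and failure probability at most $\eta$.

For each $j$, define a model $Q_j$ with an additional first position $0$. It draws a fair bit there, and then runs $p_b$ if the bit is $0$ and $p_j$ if it is $1$. Definition 1 implies

$$
h^2\big(Q_j,\ Q_j|_{\{0\}\cup M_j}\otimes p_b|_{M_j^c}\big)\le\varepsilon^2. \tag{15}
$$

**Finding one mask.** Fix $i$, and put $b_j=\mathbf 1[j=i]$. The vector $x^\star=\mathbf 1_{M_i}$ equals $b_j$ on $M_j$. For $S\subseteq[n]$, write $S^i=S\cup\{0\}$ and $S^j=S$ for $j\ne i$. We will find a random set $S$ with

$$
\mathbb E\operatorname{cut}_{Q_j}(S^j)\lesssim\lambda^4\Gamma\varepsilon^2\qquad\text{for every }j. \tag{16}
$$

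At a point $x$, let $\theta$ be uniform on $[1/3,2/3]$. Let $w^j$ be the average over $\theta$ of the sum of the witnesses of $Q_j$ for $S_\theta^j$ and for its complement. This average involves at most $n+1$ level sets. Define the convex function

$$
\Phi_j(x')=\sum_{s,u}w^j_{su}\big(|x'_s-b_j|+|x'_u-b_j|\big),
\qquad x'_0:=b_j .
$$

Every edge has an endpoint whose value under $x$ is at least $1/3$ away from $b_j$. Part 1 of Lemma 4 and (5) give

$$
\mathbb E_\theta\operatorname{cut}_{Q_j}(S^j_\theta)\lesssim\lambda^2(\Phi_j(x)+\eta). \tag{17}
$$

At $x^\star$, only edges with an endpoint outside $\{0\}\cup M_j$ contribute. In (15), split the second factor across $S_\theta$. This gives a product of three blocks within squared distance $O(\varepsilon^2+\operatorname{cut}_{p_b}(S_\theta))$ of $Q_j$. Every contributing edge joins two different blocks. Parts 2 and 3 of Lemma 4 give

$$
\Phi_j(x^\star)\lesssim\lambda^2\Big(\varepsilon^2+\int_0^1\operatorname{cut}_{p_b}(S_\theta)\,d\theta\Big). \tag{18}
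$$

Start at $x=0$ and repeat the following steps.

1. Apply Theorem 2 to $(p_b,x)$, obtaining $G$ with $G(x^\star)\le2\varepsilon^2$. If $G(x)>3\varepsilon^2$, put $\Psi=G$ and go to step 3.
2. Otherwise, the integral in (18) is at most $4\Gamma\varepsilon^2$. Thus $\Phi_j(x^\star)\le C_1\lambda^2\Gamma\varepsilon^2$ for a constant $C_1\ge1$. If some $\Phi_j(x)$ exceeds twice this bound, put $\Psi=\Phi_j$. If none does, return $S_\theta$ for a uniform $\theta\in[1/3,2/3]$.
3. Take a subgradient $g$ of $\Psi$ at $x$. Replace $x$ by the Euclidean projection of $x-\varepsilon^2g/(4n^4)$ onto $[0,1]^n$.

In step 3, we have $\|g\|\le2n^2$ and $\langle g,x-x^\star\rangle\ge\Psi(x)-\Psi(x^\star)\ge\varepsilon^2$. Each update therefore decreases $\|x-x^\star\|^2$ by at least $\varepsilon^4/(4n^4)$. If no computation fails, there are at most $4n^5/\varepsilon^4$ updates. We return the empty set if this limit is exceeded. The total failure probability is $O(kn^6\varepsilon^{-4}\eta)=O(\varepsilon^2)$, so (17) proves (16).

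**Splicing the masks.** Let $X_1,\dots,X_k$ be the sets found for the $k$ experts. Return $S_i=X_i\setminus\bigcup_{j>i}X_j$, and let $S_b$ contain the remaining positions. The output law is $r_k$, where

$$
r_0=p_b,\qquad r_i=p_i|_{X_i}\otimes r_{i-1}|_{X_i^c}.
$$

Put $N_i=[n]\setminus\bigcup_{j\le i}M_j$ and $r_i^\star=p_b|_{N_i}\otimes\bigotimes_{j\le i}p_j|_{M_j}$. Then $r_0^\star=r_0$ and $r_k^\star=p^\star$. Writing $S=X_i$, we have

$$
h(r_i,r_i^\star)\le h(r_{i-1},r_{i-1}^\star)+h\big(p_i|_S\otimes r^\star_{i-1}|_{S^c},\ r_i^\star\big). \tag{19}
$$

For any $X\subseteq[n]$, apply (2) to $Q_j$ and condition on the fair bit. Up to squared error $O(\operatorname{cut}_{Q_j}(X\cup\{0\}))$, both $p_b$ and $p_j$ are products across $X$ with the same factor on $X^c$. Hence

$$
h^2(p_j,p_j|_X\otimes p_b|_{X^c})+\operatorname{cut}_{p_b}(X)
\lesssim\operatorname{cut}_{Q_j}(X\cup\{0\}). \tag{20}
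$$

In the last term of (19), replace $p_i$ by

$$
p_i|_{M_i}\otimes p_b|_{N_i}\otimes\bigotimes_{j<i}p_b|_{M_j},
$$

and replace the factor $p_b|_{N_{i-1}}$ of $r^\star_{i-1}$ by $p_b|_{M_i}\otimes p_b|_{N_i}$. By Definition 1 and the chain rule for mutual information, these changes cost $O(\sqrt k\,\varepsilon)$ in $h$. The two laws being compared are now products over $M_1,\dots,M_i,N_i$.

On $M_i$ and $N_i$, their squared distances are bounded by (20) with $j=i$ and $X=S$. On $M_j$ for $j<i$, use (20) with $X=[n]\setminus S$. Subadditivity of $h^2$, (16) and Jensen's inequality bound the expected last term of (19) by $O(\sqrt{k\Gamma}\,\lambda^2\varepsilon)$. Summing over $i$ gives

$$
\mathbb E\,h(r_k,p^\star)\lesssim k^{3/2}\sqrt\Gamma\,\lambda^2\varepsilon .
$$

Substituting $\Gamma$ and absorbing powers of $\log n$ into $n^{\gamma/2}$ proves the theorem. ∎
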